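\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\copt}{c_{opt}}
\newcommand{\Alg}{\textsc{Alg}$_1$}

\title{\textbf{Online Sorting and TSP With Multiple Predictions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In online sorting and online metric TSP, $n$ points are placed irrevocably into $n$ array cells, with the aim of keeping neighboring points close. Bercea \textit{et al.} found the optimal tradeoff between consistency and robustness when the algorithm receives one predicted placement, and Olson showed that it can be attained without knowing the optimal cost. We determine the tradeoff, up to polylogarithmic factors, for any number $k\ge2$ of predictions, with consistency measured against the best of them. Knowledge of the optimal cost now becomes essential. If it is known within a factor $\Lambda$, the best consistency of an $O(r)$-robust randomized algorithm, for $\sqrt n\le r\le n$, is
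\[
\widetilde\Theta\Big(\frac nr+\min\big\{\sqrt n,\ (k\Lambda n)^{1/3}\big\}\Big).
\]
The upper bound holds in every metric space, and the lower bound holds on the line. Our main tool is a method for combining online placements without spare cells or recourse: given a budget $B$ and $k$ online algorithms, one of which will cost at most $B$, we achieve expected cost $\widetilde O(kB)$. When the optimal cost is known, our algorithms also attain every achievable dependence of the cost on the prediction quality, again up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Online sorting was introduced by Aamand \textit{et al.}~\cite{aamand} as a tool for proving lower bounds for online packing. Real numbers $X=x_1,\dots,x_n$ arrive one at a time. Each must be written into an empty cell of an array $A$ of length $n$, and it is never moved. In online metric TSP~\cite{abrahamsen}, the elements are points of an arbitrary metric space with distance $d$. In both problems the cost is $c=\sum_{i=1}^{n-1}d(A[i],A[i+1])$. We write $\copt$ for the least cost of any arrangement of $X$.

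Suppose that several predictors, or several online algorithms designed for different kinds of input, each suggest a cell for every element. Can we do nearly as well as the best of them? For many online problems it suffices to follow one suggestion and switch when it becomes expensive. Here a single switch can cost $\Omega(n)\cdot\copt$, since even a perfect placement may have $\Omega(n)$ scattered empty cells halfway through the input. This paper determines what can be achieved in spite of this.

\subsection{Related Work}
\label{subsec:related}

Without predictions, the optimal competitive ratio for online sorting is $\Theta(\sqrt n)$~\cite{aamand}, even with randomization~\cite{abrahamsen}. Bertram~\cite{bertram} extended the upper bound to all metric spaces. With $(1+\varepsilon)n$ cells the ratio becomes polylogarithmic~\cite{apv-sorting, apv-tsp, aamand-packing}. The algorithms for larger arrays reserve intervals of cells for nested regions of the metric space. We use this idea too, but we have exactly $n$ cells, so every cell that we reserve must eventually be filled.

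Bercea \textit{et al.}~\cite{bercea} introduced predictions to the problem. Each $x_t$ arrives with an index $\hat i_t$, and these indices form a permutation of the cells. We consider $k$ such predictions, revealed together. Let $\hat c_j$ be the cost of following the $j$-th one, and let $\hat c=\min_j\hat c_j$. An algorithm is \emph{$\alpha$-consistent} if its expected cost is always at most $\alpha\hat c$, and \emph{$r$-robust} if its expected cost is always at most $r\copt$. The input and the predictions are fixed independently of the algorithm's random bits.

For $k=1$ and $\sqrt n\le r\le n$, Bercea \textit{et al.} showed that the best consistency of an $O(r)$-robust algorithm is $\Theta(n/r)$. Their algorithm is given $\copt$. Olson~\cite{olson} removed this assumption by running a prediction-free algorithm inside blocks of $(n/r)^2$ cells. For $k\ge 2$ we know of no earlier bound on the consistency better than $O(\sqrt n)$, which is obtained by ignoring the predictions. The tradeoff for $k=1$ implies a lower bound of $\Omega(n^{1/4})$, by letting the second prediction be an $O(\sqrt n)$-competitive algorithm.

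Combining online algorithms is a classical subject in settings where switching is affordable~\cite{abm, frr, blum}. Multiple predictions have been studied for rent-or-buy, covering, scheduling and metrical task systems, among other problems~\cite{gollapudi, anand, dinitz, antoniadis}.

\subsection{Contributions}
\label{subsec:contributions}

A \emph{$\Lambda$-estimate} is a number $z>0$, given to the algorithm in advance, with $z\le\copt\le\Lambda z$. Our main result gives the optimal tradeoff in terms of all four parameters.

\begin{theorem}
\label{thm:main}
Let $k\ge2$, $\Lambda\ge1$ and $\sqrt n\le r\le n$, and put
\[
\alpha^*=\frac nr+\min\big\{\sqrt n,\ (k\Lambda n)^{1/3}\big\}.
\]
\begin{enumerate}[label=(\alph*)]
\item Given a $\Lambda$-estimate, there is a randomized algorithm for online metric TSP that is $O(\alpha^*\log^4n)$-consistent and $O(r)$-robust. It remains $O(r)$-robust if the estimate is wrong.
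\item Every $O(r)$-robust randomized algorithm that is given a $\Lambda$-estimate has consistency $\Omega(\alpha^*)$, even for online sorting.
\end{enumerate}
\end{theorem}

Thus Olson's conclusion, that knowing $\copt$ does not help, is special to one prediction. With two predictions the best consistency is $\widetilde\Theta(n^{1/3})$ if $\copt$ is known and $\Theta(\sqrt n)$ if it is not. The upper bound comes from the following combination theorem.

\begin{theorem}
\label{thm:budget}
\begin{enumerate}[label=(\alph*)]
\item For all $k\ge1$, $B>0$ and $\sqrt n\le r\le n$, there is an $O(r)$-robust randomized algorithm for online metric TSP, not given $\copt$, whose expected cost is
\[
O\Big(kB\log^8n+\frac nr\,\copt\log^4n\Big)\qquad\text{whenever }\hat c\le B.
\]
\item For $k\ge2$ and $B\ge2$, every randomized algorithm for online sorting has expected cost $\Omega(\min\{kB,\sqrt n\})$ on some instance with $\copt=1$ and $\hat c\le B$.
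\end{enumerate}
\end{theorem}

Any online algorithm can be simulated and used as a prediction. Taking $r=n$, we see that if each of $k$ families of inputs can be handled online at cost $B$, then their union can be handled at expected cost $O(kB\log^8n)$. As another example, suppose that one of two predictions is promised to cost at most $2\copt$. With a $2$-estimate, we obtain competitive ratio $O(\log^8n)$. With no estimate, the ratio is $\Omega(\sqrt n)$, as we show in Section~\ref{sec:sorting}.

Finally, we describe how the cost can depend on the quality of the best prediction. Suppose that $\copt=1$ is known. The \emph{profile} of an algorithm is the nondecreasing function $f$ such that $f(L)$ is its worst expected cost over instances with $\hat c\le L$.

\begin{theorem}
\label{thm:profile}
Let $k\ge2$, and let $f$ be the profile of any randomized algorithm for online sorting. For some choice of $B$ and $r$, the algorithm of Theorem~\ref{thm:budget}(a) has profile at most $O(\log^8n)\cdot f(L)$ for all $L\ge2$ simultaneously.
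\end{theorem}

The proof shows that, up to polylogarithmic factors, the optimal profiles are step functions. The cost is $\alpha$ until $L$ reaches about $\alpha/k$, and then it jumps to $n/\alpha$. No algorithm can make this transition gradual, which is a form of the brittleness studied in~\cite{elenter}.

We begin with the lower bounds for sorting in Section~\ref{sec:sorting}, since they show what an algorithm has to guard against. Section~\ref{sec:tree} contains the main new idea, a deterministic way to combine strategies in a game on a tree. Section~\ref{sec:tsp} applies it to general metric spaces. Throughout, $n\ge100$.

\section{Online Sorting With Multiple Predictions}
\label{sec:sorting}

Our instances consist of rounds of evenly spaced numbers followed by many copies of one number, in the spirit of~\cite{aamand, abrahamsen}. The new feature is the choice of predictions. One of them is perfect if the rounds run to the end, and the others divide the possible stopping times among themselves.

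\subsection{Defining the Instances}

Fix $k\ge 2$, $\Lambda\ge1$ and an integer $1\le R\le n-1$. Let $q=\lfloor(n-1)/R\rfloor$, so that $q\ge n/(4R)$. A \emph{round} is the sequence $0,\frac1{2q},\dots,\frac{q-1}{2q}$. We use the following inputs of length $n$.
\begin{itemize}
\item $X^*$ consists of $R$ rounds followed by copies of $1$. Its optimal cost is $1$.
\item For $1\le\tau\le R$, $X^\tau$ consists of $\tau$ rounds followed by copies of $\Lambda$. Its optimal cost is $\Lambda$.
\end{itemize}
All of them come with the $\Lambda$-estimate $z=1$ and with the same $k$ sequences of predicted indices. The first prediction is a permutation that sorts $X^*$. To define the others, partition $\{1,\dots,R\}$ into possibly empty sets $Z_2,\dots,Z_k$ of size at most $\lceil R/(k-1)\rceil$. Prediction $j\ge2$ groups the rounds into batches, ending a batch after each round in $Z_j$. It places each batch, in sorted order, into the leftmost unused cells. After its last batch it fills the remaining cells from left to right.

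On $X^*$ we have $\hat c=1$. On $X^\tau$ with $\tau\in Z_j$, prediction $j$ fills the first $\tau q$ cells with at most $|Z_j|$ sorted runs of numbers in $[0,\frac12]$, and every other cell receives $\Lambda$. Hence
\begin{equation}
\label{eq:predcost}
\hat c\le\Lambda+\lceil R/(k-1)\rceil\qquad\text{on every }X^\tau .
\end{equation}

\subsection{Cost Analysis}

\begin{claim}
\label{claim:lower}
Let $1\le\alpha\le\sqrt n$. Suppose that an algorithm given $z=1$ has expected cost at most $\alpha$ whenever $\hat c=\copt=1$. Then its expected cost is at least $\Lambda n/(288\alpha)$ on some instance with $\copt=\Lambda$ and $\hat c\le\Lambda+\lceil9\alpha/(k-1)\rceil$.
\end{claim}

\begin{proof}
Take $R=\lfloor8\alpha\rfloor+1$, so that $8\alpha<R\le9\alpha\le n-1$. Run the algorithm on $X^*$. Let $g_\tau$ be the number of pairs of adjacent cells of which exactly one is occupied after round $\tau$, with $g_0=0$.

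For each element of round $\tau$, choose a cell adjacent to its own. For at most $g_{\tau-1}$ elements this cell was filled before round $\tau$, and for at most $g_\tau$ elements it is filled after round $\tau$. So at least $(q-g_{\tau-1}-g_\tau)/2$ adjacent pairs hold two elements of round $\tau$. Each such pair costs at least $1/(2q)$. Summing over the rounds and taking expectations gives
\[
\frac R8>\alpha\ge\frac R4-\frac1{2q}\sum_{\tau=1}^R\E[g_\tau].
\]
Thus $\E[g_\tau]>q/4$ for some $\tau$. The algorithm behaves identically on $X^*$ and $X^\tau$ until the end of round $\tau$. On $X^\tau$, each of the $g_\tau$ pairs then costs at least $\Lambda/2$. The expected cost on $X^\tau$ is therefore at least $q\Lambda/8\ge\Lambda n/(288\alpha)$, and~\eqref{eq:predcost} bounds $\hat c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\alpha\ge1$ be the consistency. As $\alpha^*\le2\sqrt n$, we may assume $\alpha\le\sqrt n$ and apply Claim~\ref{claim:lower}. Robustness gives $n/(288\alpha)=O(r)$, which is the bound $\alpha=\Omega(n/r)$ of~\cite{bercea}. Consistency gives
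\[
\frac{\Lambda n}{288\alpha}\le\alpha\Big(2\Lambda+\frac{18\alpha}k\Big),
\]
so $\alpha^2=\Omega(n)$ or $\alpha^3=\Omega(k\Lambda n)$.
\end{proof}

If the algorithm has no estimate, Claim~\ref{claim:lower} applies with every $\Lambda$. For any $\varepsilon>0$, a large enough $\Lambda$ makes $\hat c\le(1+\varepsilon)\copt$ on all the instances above. So the competitive ratio is $\Omega(\sqrt n)$ even when one of two predictions is promised to be within a factor $1+\varepsilon$ of optimal.

\begin{proof}[Proof of Theorem~\ref{thm:budget}(b)]
Let $\alpha$ be the worst expected cost over the instances in question. We may assume $\alpha\le\sqrt n$ and apply Claim~\ref{claim:lower} with $\Lambda=1$. If $1+\lceil9\alpha/(k-1)\rceil\le B$, then $\alpha\ge n/(288\alpha)$. Otherwise $9\alpha/(k-1)>\lfloor B-1\rfloor\ge B/3$.
\end{proof}

\section{Combining Strategies on a Tree}
\label{sec:tree}

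The lower bound exploits empty space that is broken into many pieces. We now isolate this issue in a game. A piece of empty space sits at a node of a tree, and the node represents the region of the metric space for which the piece is reserved.

Fix an integer $D\ge1$, a real $\delta>0$ and a positive integer $n'\le2^D$, and let $\lambda=D+1$. The game is played on a rooted tree whose root has height $D$ and whose leaves all have height $0$. A non-root node $v$ of height $h(v)$ is joined to its parent by an edge $e_v$ of length $w_v=2^{h(v)}\delta$. Every node of the subtree $T_v$ rooted at $v$ is thus within distance $2w_v$ of the parent of $v$.

A \emph{strategy} maintains a set of \emph{gaps}. Each gap $p$ has a positive integer size $|p|$ and sits at a node. Initially there is one gap, of size $n'$, at the root. At any time the strategy may split a gap into two for free, or move a gap along an edge. A move costs the length of the edge, whatever the size of the gap.

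Between $1$ and $n'$ \emph{requests} arrive, each at a leaf. To serve a request, the strategy must have a gap at that leaf and reduce its size by one. A gap of size zero disappears. Between requests the tree may be \emph{pruned}, unless only the root is left. This deletes all current leaves and passes their gaps to their parents for free.

We watch $k$ strategies, called \emph{guides}, serve the same requests. Each guide is \emph{active} from the start until it retires, which may happen at any time between requests. At least one guide is active at every request, and we see the active guides bring their gaps to the requested leaf before we have to serve it. Let $G$ be the total cost paid by the guides while active. Let $\nu$ be the number of nodes that lie on the path from the root to some request.

\begin{theorem}
\label{thm:tree}
There is a deterministic online strategy that costs $O(\lambda^5G+\lambda2^D\delta)$ and never holds more than $4\lambda\nu$ gaps.
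\end{theorem}

\subsection{Defining the Algorithm}

Let $a_v$ be the total size of our gaps in $T_v$, and let $b_{j,v}$ be the same quantity for guide $j$. The \emph{slack} of $v$ is
\[
s_v=\min_{j\text{ active}}b_{j,v}-a_v .
\]
We keep every slack nonnegative, so we never reserve more space for a region than any active guide does. The difficulty is that a guide can take a large gap out of $T_v$ in one move. We must be able to answer with few moves, so our space in $T_v$ must not be much more fragmented than that of any guide. We ensure this by using up accumulated small gaps before we split a larger one.

We start by splitting the initial gap into distinct powers of two. All our gaps will have one of the $\lambda$ sizes $1,2,4,\dots,2^D$, and $\sigma$ always denotes one of these sizes. Let $K_v=4(h(v)+1)$. There are two rules.

\paragraph{Export rule.} Whenever an active guide moves a gap upward along $e_v$, do the following for every $\sigma$. Move $K_v$ of our gaps of size $\sigma$ from $T_v$ to the parent of $v$, or all of them if there are fewer.

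\paragraph{Service rule.} Once every active guide has a gap at the requested leaf $\xi$, repeat the following. Let $u$ be the lowest node on the path from $\xi$ to the root that holds one of our gaps, and let $p$ be our smallest gap at $u$. If $u\ne\xi$, let $u'$ be the child of $u$ on this path. Perform the first step that applies.
\begin{enumerate}
\item \emph{Serve.} If $u=\xi$ and $|p|=1$, serve the request with $p$, at the same moment as the guides serve it, and stop.
\item \emph{Descend.} If $u\ne\xi$ and $|p|\le s_{u'}$, move $p$ to $u'$.
\item \emph{Exchange.} If some proper ancestor of $u$ holds at least three of our gaps of one size smaller than $|p|$, let $v$ be the lowest such ancestor and $p'$ one of those gaps. Move $p$ to $v$ and $p'$ to $u$.
\item \emph{Split.} Split $p$ into two halves.
\end{enumerate}
Our gaps stay on the paths from the root to the requests seen so far, so the rest of the tree need not be known in advance.

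\subsection{Cost Analysis}

We measure fragmentation as follows. Let $S_v(\sigma)$ be the total size of our gaps in $T_v$ that have size at most $\sigma$. For $y\ge0$, let
\[
F_{j,v}(y)=\sum_{p}\min\{|p|,y\},
\]
where $p$ ranges over the gaps of guide $j$ in $T_v$. Let $\nu_v$ be the number of nodes in the original subtree of $v$ that lie on the path from the root to some request.

\begin{claim}
\label{claim:invariant}
The service rule is well defined and terminates. For every node $v$ of the current tree, every active guide $j$ and every $\sigma$,
\begin{equation}
\label{eq:inv}
S_v(\sigma)\le F_{j,v}(K_v\sigma)\qquad\text{and}\qquad S_v(\sigma)\le4\sigma\nu_v .
\end{equation}
This holds after every event, where a guide's upward move and the export it causes count as one event.
\end{claim}

\begin{proof}
For $\sigma=2^D$, the first inequality says that $s_v\ge0$. Call a node \emph{$\sigma$-light} if it holds at most two of our gaps of each size up to $\sigma$. These gaps then have total size less than $4\sigma$. We use the following observation repeatedly.

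\medskip
\noindent$(\ast)$ \emph{Let $v$ lie on the path from the root to a request. If $v$ is $\sigma$-light, $s_v\ge0$, and~\eqref{eq:inv} holds for $\sigma$ at all children of $v$, then~\eqref{eq:inv} holds for $\sigma$ at $v$.}
\medskip

Indeed, summing over the children, if any, gives the second inequality. It also gives
\[
S_v(\sigma)\le4\sigma+F_{j,v}\big((K_v-4)\sigma\big).
\]
If guide $j$ has a gap of size at least $K_v\sigma$ in $T_v$, the right side is at most $F_{j,v}(K_v\sigma)$. If it has none, then $F_{j,v}(K_v\sigma)=b_{j,v}\ge a_v\ge S_v(\sigma)$. This proves $(\ast)$.

After the initial splitting, all proper subtrees are empty and $(\ast)$ applies to the root. We now check each event, assuming that~\eqref{eq:inv} holds before it.

\emph{Pruning and actions of the guides.} Pruning changes no quantity at a surviving node. A retirement only removes constraints. When a guide splits a gap or moves one downward, no $F_{j,v}$ decreases.

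Suppose that guide $j$ moves a gap upward along $e_v$. Only $F_{j,v}$ changes, and $F_{j,v}(K_v\sigma)$ falls by at most $K_v\sigma$. The export increases no left side of~\eqref{eq:inv}, so it suffices to check the first inequality for this $j$ and $v$. We use induction on $\sigma$. If we export $K_v$ gaps of size $\sigma$, then $S_v(\sigma)$ falls by at least $K_v\sigma$. Otherwise no gap of ours of size $\sigma$ remains in $T_v$. In that case $S_v(\sigma)=0$ if $\sigma=1$, and for larger $\sigma$,
\[
S_v(\sigma)=S_v(\sigma/2)\le F_{j,v}(K_v\sigma/2)\le F_{j,v}(K_v\sigma).
\]

\emph{The next step of the service rule exists.} Suppose that we hold no gap on the path from $\xi$ up to and including a node $v$. Then $s_v\ge1$. This is true for $v=\xi$, where every active guide has a gap. It follows for higher $v$ by summing over the children of $v$, whose slacks are all nonnegative. The root has slack zero, so the node $u$ exists. Moreover $s_{u'}\ge1$ if $u\ne\xi$, so a gap of size one is never split. An exchange or a split reduces the smallest size at $u$, and a descent lowers $u$. Hence the rule terminates.

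\emph{Serve.} At each node of the path, $S_v(\sigma)$ falls by one and $F_{j,v}(K_v\sigma)$ falls by at most one. Nothing changes elsewhere.

\emph{Descend.} Only the subtree $T_{u'}$ changes its contents. Its slack stays nonnegative, and $u'$ now holds exactly one of our gaps. Apply $(\ast)$ at $u'$.

\emph{Exchange.} The affected subtrees are those rooted on the path from $u$ up to, but excluding, $v$. In each of them $p$ is replaced by the smaller gap $p'$, so the slack increases. For $\sigma\ge|p|$, the left sides of~\eqref{eq:inv} decrease. For $\sigma<|p|$, all these nodes are $\sigma$-light: at $u$ the only gap smaller than $p$ is $p'$, and for the other nodes this follows from the choice of $v$. Apply $(\ast)$ along the path, from the bottom up.

\emph{Split.} No slack changes. The left sides of~\eqref{eq:inv} change only for $\sigma=|p|/2$, and only at $u$ and its ancestors. The node $u$ is $\sigma$-light because $p$ was its smallest gap. Its proper ancestors are $\sigma$-light because no exchange was possible. Apply $(\ast)$ from $u$ up to the root.
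\end{proof}

By the second inequality of~\eqref{eq:inv} at the root, we hold at most $4\nu$ gaps of each size. This is the bound on the number of gaps in Theorem~\ref{thm:tree}. The next two claims bound the cost and complete its proof.

\begin{claim}
\label{claim:up}
The total cost $U$ of all exports and exchanges is $O(\lambda^3G)$.
\end{claim}

\begin{proof}
An export caused by a guide's move along $e_v$ involves at most $4\lambda^2$ gaps, each of which travels at most $2w_v$. Exports therefore cost at most $8\lambda^2G$.

Let $n_{v,i}$ be the number of our gaps of size $2^i$ at the node $v$, and define
\[
\Phi=\sum_{v\text{ not a leaf}}2^{h(v)}\delta\sum_{i=0}^D(\lambda-i)\max\{0,\,n_{v,i}-2\}.
\]
Initially $\Phi=0$. Serving and pruning do not increase $\Phi$. Neither does a descent or a split, since each brings at most two gaps to a node that had none of their size. An export along $e_v$ increases $\Phi$ by at most $4\lambda^2\cdot\lambda\cdot2w_v$, so all exports together increase it by at most $8\lambda^3G$.

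Consider an exchange between $u$ and its ancestor $v$. It costs at most $2\cdot2^{h(v)}\delta$. The term of $u$ does not increase, since $u$ had no gap of size $|p'|$. At $v$, one of at least three equal gaps is replaced by a larger gap, so $\Phi$ falls by at least $2^{h(v)}\delta$. Since $\Phi\ge0$, exchanges cost at most $16\lambda^3G$.
\end{proof}

\begin{claim}
\label{claim:down}
The total cost of all descents is $O(\lambda^5G+\lambda2^D\delta)$.
\end{claim}

\begin{proof}
An \emph{episode} at $e_v$ consists of a descent along $e_v$, together with the exchanges and splits performed during the same request while $u$ is the parent of $v$. Give the episode weight $w_v$. Every split that the service rule performs at a non-leaf belongs to an episode, and an episode contains at most $\lambda$ splits. We first bound the total weight of the episodes that contain a split.

An exchange in an episode at $e_v$ costs at least $w_v$. So the episodes that contain an exchange have total weight at most $U$.

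Now consider an episode at $e_v$ with a split but no exchange. The last gap that was split was larger than $s_v$, and one of its halves descends. The episode thus reduces $s_v$, an integer between $1$ and $2^D$, by more than half. Hence there are at most $\lambda$ such episodes in any period during which $s_v$ does not increase.

The slack $s_v$ can increase only when an active guide moves a gap along $e_v$, when we move a gap upward along $e_v$, or when a guide retires. Let $g_v$ and $y_v$ count the events of the first two kinds, so that $\sum_vg_vw_v=G$ and $\sum_vy_vw_v\le U$. At the first episode at $e_v$, every active guide has a gap in $T_v$ and so has used $e_v$. Thus, if there is any episode at $e_v$, then $g_v\ge1$ and at most $g_v$ guides retire after the first one. The number of episodes at $e_v$ with a split but no exchange is therefore at most $\lambda(3g_v+y_v)$. Altogether, the episodes that contain a split have total weight at most
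\[
U+\lambda(3G+U)=O(\lambda^4G).
\]

Let $\Psi$ be the sum, over our gaps, of the distance from the gap down to the current leaves. After the initial splitting, $\Psi\le\lambda2^D\delta$. A descent decreases $\Psi$ by its cost, and an export increases $\Psi$ by its cost. A split in an episode at $e_v$ increases $\Psi$ by at most $2w_v$. Exchanges, splits at leaves, serving and pruning do not increase $\Psi$. Since $\Psi\ge0$, descents cost at most $\lambda2^D\delta+U+2\lambda\cdot O(\lambda^4G)$.
\end{proof}

\section{Online Metric TSP With Multiple Predictions}
\label{sec:tsp}

We now prove the upper bounds. By the triangle inequality, deleting points from an arrangement does not increase its cost. In particular, $\copt$ bounds every distance between input points and the optimal cost of every subset of the input. We also use two known results.

\begin{proposition}[Bertram~\cite{bertram}]
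\label{prop:bertram}
There is a deterministic online algorithm, which we call \Alg, that places any $m$ points of a metric space into $m$ cells at a cost of $O(\sqrt m)$ times their optimal cost. It is not given the optimal cost.
\end{proposition}

\begin{proposition}[Adapted from Bartal~\cite{bartal}; see also~\cite{indyk}]
\label{prop:partition}
Let $\Delta>0$. Any fixed sequence of at most $n$ points can be partitioned online into random clusters of diameter at most $\Delta$, so that any two points $x,y$ are separated with probability at most $4\ln(n+1)\,d(x,y)/\Delta$.
\end{proposition}

\begin{proof}
Let $\mu=2\ln(n+1)/\Delta$. Center a ball at each arriving point, with an independent radius $\rho\in[0,\Delta/2]$ whose density is proportional to $e^{-\mu\rho}$. Assign each point to the earliest ball that contains it. This can be done online, as each point lies in its own ball.

Let $\pi_t$ be the probability that ball $t$ contains at least one of $x,y$. The density is decreasing, and its value at any $\rho_0\in[0,\Delta/2]$ is $\mu(\Pr[\rho\ge\rho_0]+1/n)$. So ball $t$ contains exactly one of $x,y$ with probability at most $\mu\,d(x,y)(\pi_t+1/n)$. The points are separated only if the first ball that contains either of them contains exactly one. This has probability at most
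\[
\mu\,d(x,y)\sum_t\Big(\pi_t+\frac1n\Big)\prod_{t'<t}(1-\pi_{t'})\le2\mu\,d(x,y).\qedhere
\]
\end{proof}

\subsection{Defining the Algorithm}

We are given $B$ and $r$. Let $D=\lceil\log_2n\rceil$ and $\lambda=D+1$. If $r\le\lambda^4\sqrt n$, then \Alg{} already satisfies Theorem~\ref{thm:budget}(a). So assume $r>\lambda^4\sqrt n$, and set
\[
m=\big\lceil(n/r)^2\big\rceil,\qquad\theta=kB\lambda^8/r,\qquad\delta=B/2^D,\qquad N=\big\lceil r/\lambda^2\big\rceil .
\]
The algorithm has up to three phases and stops when the input ends.

\paragraph{Phase 1.} Divide the array into blocks of $m$ cells, the last possibly shorter. Fill them from left to right, each with a fresh instance of \Alg. End the phase after the first block at whose end the optimal cost of the points seen so far exceeds $\theta$. This is Olson's algorithm~\cite{olson} applied to the prediction $\hat i_t=t$. It protects us against a budget $B$ that is far too large.

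\paragraph{Phase 2.} Let $n'$ be the number of remaining points. For each prediction, delete the cells it used in Phase~1, and simulate it on its other $n'$ cells. Its \emph{partial cost} is the sum of the distances between consecutive occupied cells of this simulation, skipping empty cells. The partial cost of prediction $j$ never exceeds $\hat c_j$.

When a point arrives, retire every prediction whose partial cost, including the new point, exceeds $B$. If none remains, begin Phase~3 with this point. Otherwise place the point by playing the game of Section~\ref{sec:tree}, set up as follows.

\emph{The tree.} For each $0\le h<D$, apply Proposition~\ref{prop:partition} with $\Delta=2^h\delta$ to the points of Phase~2. The nodes of height $h$ are the classes of the common refinement of the partitions $h,\dots,D-1$. The root contains all the points, and parents are defined by inclusion. A node of height $h$ has diameter at most $2^h\delta$. For the root, this holds because some prediction has partial cost at most $B=2^D\delta$.

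\emph{The requests.} Let $\ell$ be the height of the current leaves, initially $0$. After adding the new point to the tree, prune and increase $\ell$ by one for as long as there are more than $N$ nodes of height $\ell$. Then request the leaf that contains the point.

\emph{The guides.} Halve the $n'$ cells of a prediction recursively, as evenly as possible. This gives a binary hierarchy of intervals of depth at most $D$. The prediction's guide has one gap for each maximal empty interval of the hierarchy, of the same size. Suppose the prediction puts the new point into such an interval $J$. The guide moves the gap of $J$ to the requested leaf. There it splits the gap into the predicted cell, which serves the request, and the maximal empty intervals that remain in $J$. A guide retires with its prediction.

\emph{Our placement.} Run the strategy of Theorem~\ref{thm:tree}, identifying each of its gaps with an interval of empty cells of $A$. The initial gap consists of the last $n'$ cells, and a split cuts an interval into two intervals. Moving a gap in the tree has no effect on $A$. Each request is served by a gap of size one, and we put the point into that cell.

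\paragraph{Phase 3.} Treat the remaining empty cells, from left to right, as one array, and fill it with \Alg.

\subsection{Cost Analysis}

The ends of the phases and the retirement times depend only on the input and the predictions. In particular, the points of Phase~2 form a fixed sequence. For two such points, let $d_T(x,y)$ be the distance between their nodes of height $0$ in the unpruned tree. If $h$ is the highest partition that separates them, then $d_T(x,y)\le2^{h+2}\delta$. Proposition~\ref{prop:partition} therefore gives
\begin{equation}
\label{eq:stretch}
\E[d_T(x,y)]\le16D\ln(n+1)\,d(x,y)=O(\lambda^2)\,d(x,y).
\end{equation}

\begin{claim}
\label{claim:phase1}
The adjacent pairs of cells that are both filled in Phase~1 have total cost $O(r\copt)$. This cost is also $O(kB\lambda^8+\frac nr\copt)$.
\end{claim}

\begin{proof}
There are at most $2n/m$ blocks. Each block, together with its left boundary, costs $O(\sqrt m)$ times the optimal cost of the points seen by its end. As $n/\sqrt m\le r$, the first bound follows. For every block of the phase except the last, that optimal cost is at most $\theta$. So the total is also $O(r\theta+\sqrt m\,\copt)$, which is the second bound.
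\end{proof}

\begin{claim}
\label{claim:guides}
The total cost of the guides satisfies $\E[G]=O(kB\lambda^3)$.
\end{claim}

\begin{proof}
Fix a guide. It pays at most $B$ for the first request. For a later point $x$, it moves the gap of an interval $J$ whose parent interval $P$ is not empty. This gap was created at the leaf of $y$, the first point placed in $P$, and since then it has been moved only by pruning. So the guide pays at most $d_T(x,y)$.

Each interval $P$ yields at most one such pair $(x,y)$, and both points lie in $P$. Intervals of the same depth are disjoint. By the triangle inequality, the distances $d(x,y)$ of their pairs sum to at most the partial cost, which is at most $B$ while the guide is active. The sum over all depths is thus at most $DB$. The pairs do not depend on the random bits, so~\eqref{eq:stretch} bounds the expected cost of the guide by $O(B\lambda^3)$.
\end{proof}

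\begin{claim}
\label{claim:phase2}
The adjacent pairs of cells that are both filled in Phase~2 have expected total cost $O(kB\lambda^8+\frac nr\lambda^4\copt)$.
\end{claim}

\begin{proof}
Let $\ell$ be the height of the leaves at the end of Phase~2, and let $d_\ell(x,y)$ be the tree distance between the nodes of height $\ell$ that contain $x$ and $y$. If these nodes coincide, then $d(x,y)\le2^\ell\delta$. If their lowest common ancestor has height $h>\ell$, then $d_\ell(x,y)=2(2^h-2^\ell)\delta\ge2^h\delta\ge d(x,y)$. The cost in question is therefore at most
\[
\sum_i d_\ell(A[i],A[i+1])+n2^\ell\delta,
\]
where the sum is over the pairs in the claim.

Consider such a pair $i,i+1$. The two cells start in the same gap and are separated by a split at some node. From then until they are filled, $i$ is the right end of its gap and $i+1$ is the left end of its gap. Follow both cells through the tree, replacing each node of height less than $\ell$ by its ancestor of height $\ell$. Pruning then causes no displacement. So $d_\ell(A[i],A[i+1])$ is at most the total cost of the moves of gaps with right end $i$ or left end $i+1$. Each move is counted for at most two pairs. The sum is thus at most twice the cost of our strategy. By Theorem~\ref{thm:tree} and Claim~\ref{claim:guides}, its expectation is $O(kB\lambda^8)$.

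For the second term, fix an optimal ordering of the points of Phase~2, and let $W$ be its length under $d_T$. By~\eqref{eq:stretch}, $\E[W]=O(\lambda^2\copt)$. If $\ell>0$, there are more than $N$ nodes of height $\ell-1$. At least $N$ consecutive pairs of the ordering then lie in different nodes of that height, and each of them contributes at least $2^\ell\delta$ to $W$. Hence $2^\ell\delta\le\delta+W/N$ in all cases, and
\[
\E[n2^\ell\delta]\le B+\frac nN\,\E[W]=B+O\Big(\frac nr\lambda^4\copt\Big).\qedhere
\]
\end{proof}

\begin{claim}
\label{claim:phase3}
All other adjacent pairs have total cost $O(r\copt)$. If Phase~3 does not occur, they cost at most $\copt$.
\end{claim}

\begin{proof}
At most one pair joins a cell of Phase~1 to a cell filled later, and it costs at most $\copt$. Every other remaining pair includes a cell of Phase~3. The pairs with both cells in Phase~3 are also adjacent in the array given to \Alg, so they cost $O(\sqrt n\,\copt)$.

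At every request the tree built so far has at most $N$ leaves, and hence at most $N$ nodes of each surviving height. It follows that $\nu\le\lambda N$. By Theorem~\ref{thm:tree}, at most $4\lambda^2N=O(r)$ gaps remain at the end of Phase~2. So only $O(r)$ pairs join a cell of Phase~2 to a cell of Phase~3, and each costs at most $\copt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(a)]
If $\hat c\le B$, the best prediction never retires and Phase~3 does not occur. Claims~\ref{claim:phase1}, \ref{claim:phase2} and~\ref{claim:phase3} then give the stated cost.

For robustness, Claims~\ref{claim:phase1} and~\ref{claim:phase3} contribute $O(r\copt)$. If Phase~2 occurs, then $\copt>\theta$, so $kB\lambda^8<r\copt$. Also $\lambda^4n/r<\sqrt n\le r$. Thus Claim~\ref{claim:phase2} contributes $O(r\copt)$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\alpha=\alpha^*$. If $\alpha\ge\sqrt n$, use \Alg. Otherwise $\alpha^3\ge k\Lambda n$ and $\sqrt n\le n/\alpha\le r$. Apply Theorem~\ref{thm:budget}(a) with robustness parameter $n/\alpha$ and budget $B=\alpha z/(k\lambda^4)$. The algorithm is $O(r)$-robust for every value of $z$.

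Now suppose that $z\le\copt\le\Lambda z$. If $\hat c\le B$, the expected cost is $O(\alpha\lambda^4\copt)=O(\alpha\lambda^4\hat c)$. If $\hat c>B$, robustness bounds the expected cost by a constant times
\[
\frac n\alpha\,\Lambda z=\frac{k\Lambda n}{\alpha^2}\,\lambda^4B\le\alpha\lambda^4\hat c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $\alpha=f(2)\ge1$. If $\alpha\ge\sqrt n/17$, take $r=\sqrt n$ and any $B$. Otherwise take $r=n/\alpha$ and $B=1+\lceil9\alpha/(k-1)\rceil$. Claim~\ref{claim:lower} with $\Lambda=1$ gives
\[
f(B)\ge\frac n{288\alpha}>\alpha=f(2).
\]
Hence $B>2$, which means that $9\alpha>k-1$, and so $kB=O(\alpha)$. For $2\le L\le B$, our expected cost is $O(\alpha\log^8n)$, while $f(L)\ge\alpha$. For $L>B$, our expected cost is $O(n/\alpha)$, while $f(L)\ge n/(288\alpha)$.
\end{proof}

\section{Closing Remarks}
\label{sec:conclusion}

We have determined, up to polylogarithmic factors, how well an algorithm for online sorting or online metric TSP can compete with the best of several predictions. Given a budget, the costs of the predictions essentially add. Given only the optimal cost, a polynomial loss is unavoidable. Given neither, no algorithm has asymptotically better consistency than one that ignores the predictions.

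Two questions remain. Our algorithm uses randomness only to build the tree, and we do not know whether a deterministic algorithm can achieve the same bounds, even on the line. We have also not tried to minimize the logarithmic factors. Is the optimal consistency for two predictions and a known optimal cost exactly $\Theta(n^{1/3})$?

\end{document}
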